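# Lossless Dependent Rounding with Few Extra Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to round a fractional broadcast schedule so that no user is worse off. The requirement is that a time interval in which a page receives a fractional amount y must contain a broadcast of that page with probability at least min{1, y}. Dependent rounding achieves this by doubling the number c of channels. We show that a small additive increase is enough. For off-line scheduling of unit-size pages under arbitrary requests, we obtain:

- a polynomial-time rounding that uses at most c + O(log²(c+1)) channels in every slot, whatever the number of pages and slots;
- a deterministic polynomial-time algorithm that, with this many channels, meets all hard deadlines of any instance feasible on c channels and does at least as well as the best c-channel schedule, for arbitrary nondecreasing delay costs;
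- a non-constructive proof that the rounding is possible with c + 1 channels, which is tight for every c.

The polynomial-time rounding relies on the non-constructive bound, which it applies to subproblems small enough for exhaustive search.

## 1. Introduction

The dependent rounding scheme of Gandhi, Khuller, Parthasarathy and Srinivasan [11] rounds a fractional vector on the edges of a bipartite graph while preserving marginals and degrees. In its application to broadcast scheduling, a user cares about an *interval* of the edges at a vertex, which is not a quantity that the scheme controls. The authors of [11] therefore divide the edges of each page into windows. A request may straddle two windows, and this costs either a constant factor in the objective or a constant factor in the number of channels. We ask whether such a factor is necessary for a server that has many channels to begin with.

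Let (A, B, E) be a bipartite graph, possibly with parallel edges, with a value x_e ∈ [0,1] on each edge. The edges at each vertex of A are given in some linear order. A *run* is a set of consecutive edges at a vertex of A. We write x(S) = Σ_{e∈S} x_e, and δ(j) for the set of edges at j. For j ∈ B put d_j = x(δ(j)), and let d = max_{j∈B} d_j. We seek a random X ∈ {0,1}^E with two properties.

**(Q1): Losslessness.** For every run I,

Pr[X(I) ≥ 1] ≥ min{1, x(I)}.

In particular, every run of value at least 1 is hit with probability one.

**(Q2): Overhead Δ.** With probability one, X(δ(j)) ≤ ⌈d_j⌉ + Δ for all j ∈ B.

In broadcast scheduling, A is a set of n pages, B is a set of T time slots, the edges are ordered by time, and d_j ≤ c. Our results are as follows.

**(a) Lossless rounding in polynomial time.** Our main result, Theorem 3.3, achieves (Q1) and (Q2) in polynomial time with Δ = O(log²(d+2)). The bound does not depend on the size of the graph. For broadcast instances, a simpler algorithm gives Δ = O(log(n+1)) (Theorem 4.3).

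Two earlier techniques give (Q1). The first applies the window construction of [11] to 2x. A run either contains a whole window or has half of its value in one window, so this is lossless with 2c channels. The second rounds each page independently with a random offset, as in Bansal, Charikar, Khanna and Naor [4]. By Chernoff bounds it uses c + O(√(c log T) + log T) channels with high probability. A logarithmic overhead is known for *windows scheduling*, where each page has a constant rate 1/w and must appear in every w consecutive slots: Bar-Noy and Ladner [7] use c + O(log c) channels. We know of no earlier bound polylogarithmic in c for rates that vary with time.

**(b) Optimal broadcast schedules with few extra channels.** For total response time on one channel, [11] gives a 3-speed 1-approximation, which the journal version [12] improves to speed 2. We match the c-channel optimum with c + O(log²(c+1)) channels, so the speed factor tends to 1 as c grows (Theorem 4.2). Each user may have its own nondecreasing delay cost and its own hard deadline. In the randomized version, each user's expected cost is at most its cost in the LP. The algorithms of [4, 5, 6] take a different route to small speed: they postpone the broadcasts that overload a slot, which does not preserve hard deadlines.

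**(c) The exact overhead.** If running time is ignored, Δ = 1 always suffices (Theorem 2.4), and Δ = 0 does not. We derive this by a short argument from a topological theorem of Alishahi and Meunier [2], which strengthens work of Aharoni et al. [1]. Finding the object in their theorem is PPA-complete [13]. We do not know whether a constant overhead can be reached in polynomial time. The constants in (a) are not optimized, and they improve on 2c only for large c.

Several of our tools are borrowed. We round one binary digit at a time, as in [14], and move along linear dependencies, as in [9]. Alternating such moves with the subdivision of fractional pieces is the method of Bansal, Coppersmith and Sviridenko [6] for broadcast scheduling, and of Alon and Graur [3] for necklace splitting. With at most L beads per color, the algorithm of [3] makes O(log L) cuts per color *on average*. Our colors are time slots, so we need a bound for *every* color. The main new ingredient is a cutting rule that gives each color a fixed budget, together with a proof that whatever the rule leaves unfinished falls into small independent clusters. Shrinking such clusters twice and then searching exhaustively follows Beck's algorithm for the local lemma [8]. Here (c) replaces the local lemma as the guarantee that the search succeeds.

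Throughout, log is to base 2. Algorithms take rational inputs and may toss coins with rational biases.

## 2. The Rounding Scheme

### 2.1. Repeated halving

We scale x to an integer vector and halve it repeatedly. Let a be a vector of nonnegative integers indexed by E. A *halving* of a is a random vector a′ of nonnegative integers such that, for every run I,

- a′(I) ≥ ⌊a(I)/2⌋ always, and
- a′(I) ≥ ⌈a(I)/2⌉ with probability at least 1/2.

The halving has *excess* k if a′(δ(j)) ≤ a(δ(j))/2 + k always holds for all j ∈ B.

Only the odd entries of a need attention. Call an edge e a *bead* if a_e is odd. Its *color* is its endpoint in B, and V_j denotes the set of beads of color j. The beads at a vertex of A, taken in order, form a *string*, and consecutive beads of a string are *neighbors*. A *cover* is a set of beads containing at least one of any two neighbors. A random cover is *fair* if it contains each bead with probability at least 1/2.

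**Lemma 2.1** *Let K be a cover and put a′ = ⌊a/2⌋ + 1_K. For every run I,*

a′(I) ≥ ⌊a(I)/2⌋ + 1[a(I) is odd and the last bead of I lies in K].  (1)

*Hence a fair cover that always satisfies |K ∩ V_j| ≤ |V_j|/2 + k for all j gives a halving of excess k.*

**Proof:** Suppose I contains b beads, so that a(I) = 2Σ_{e∈I}⌊a_e/2⌋ + b. Pair the first bead with the second, the third with the fourth, and so on. Each of the ⌊b/2⌋ pairs meets K, and the last bead is unpaired exactly when a(I) is odd. This proves (1). Finally, a′(δ(j)) = (a(δ(j)) − |V_j|)/2 + |K ∩ V_j|. ∎

The scheme starts from an integer vector a^(s) close to 2^s x. For i = s, …, 1 it lets a^(i−1) be a halving of a^(i). It outputs X_e = min{1, a^(0)_e}.

**Lemma 2.2** *For every run I, Pr[X(I) ≥ 1] ≥ min{1, a^(s)(I)/2^s}.*

**Proof:** Put Φ_i(I) = min{1, a^(i)(I)/2^i}. Fix i ≥ 1, condition on a^(i), and let b = a^(i)(I). If b ≥ 2^i, then Φ_{i−1}(I) = 1 with certainty. Otherwise ⌈b/2⌉ ≤ 2^{i−1}, and so

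E[Φ_{i−1}(I)] ≥ (⌊b/2⌋ + ⌈b/2⌉)/2^i = Φ_i(I).

Thus E[Φ_0(I)] ≥ Φ_s(I), and Φ_0(I) is the indicator of X(I) ≥ 1. ∎

### 2.2. Overhead one

We use the following part of Theorem 1 of [2].

**Theorem 2.3 (Alishahi and Meunier)** *If the vertices of a path are partitioned into classes V_1, …, V_q, then the path has two disjoint independent sets S_1 and S_2 with |S_i ∩ V_j| ≥ |V_j|/2 − 1 for all i and j.*

**Theorem 2.4** *Every instance has a rounding that satisfies (Q1) and (Q2) with Δ = 1.*

**Proof:** Given an integer vector a, join its strings into one path and apply Theorem 2.3 to the color classes. Let K be the complement of S_1 or of S_2, chosen by a fair coin. It is a cover because both sets are independent, and it is fair because they are disjoint. By Lemma 2.1, every a has a halving of excess 1.

Run the scheme with these halvings, starting from a^(s) = ⌊2^s x⌋. We claim that

a^(i)(δ(j)) ≤ 2^i⌈d_j⌉ + 1.

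This holds for i = s. If it holds for some i ≥ 1, then a^(i−1)(δ(j)) is an integer not exceeding 2^{i−1}⌈d_j⌉ + 3/2, so it holds for i − 1. The case i = 0 gives (Q2).

By Lemma 2.2, every run I is hit with probability at least min{1, x(I)} − |E|/2^s. The distributions obtained for s = 1, 2, … are all supported on the finite set of 0/1 vectors that obey the degree bounds. A subsequence therefore converges, and its limit satisfies (Q1) and (Q2). ∎

### 2.3. Two examples

*Overhead zero is impossible for every c ≥ 1.* Take eight slots. Give c − 1 pages the value 1 in every slot, and give three more pages p, p′, p″ the values 1/2, 1/3, 1/6 in every slot. With c channels, a lossless rounding leaves only one channel for these three. Page p″ must appear in some slot t with 2 ≤ t ≤ 7. Then p must appear in slots t − 1 and t + 1. So p′ misses three consecutive slots, contrary to (Q1).

*Exact marginals are incompatible with bounded overhead.* Property (Q1) gives Pr[X_e = 1] ≥ x_e, whereas the scheme of [11] has equality. Suppose we insist on (Q1) and on equality. Take q pages whose values are all 0 or 1/q, and number the positive edges of each page in order. Any q consecutive positive edges contain at least one chosen edge, and one in expectation, hence exactly one. So the chosen edges of page p form a residue class θ_p modulo q.

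Now, for each θ ∈ (Z/q)^q, include a slot in which every page p has a positive edge whose number is θ_p modulo q. This can be arranged by preceding the slot with slots that are positive for only one page. Then d = 1, but in every outcome some slot broadcasts all q pages.

## 3. Halving in Polynomial Time

Suppose there are m ≥ 2 beads (the other cases are trivial), and let L = max{2, max_j |V_j|}. We construct a fair cover with at most |V_j|/2 + O(log² L) beads of each color j.

### 3.1. Cuts and shifts

We maintain a value z_v ∈ [−1,1] for each bead, initially 0, and a set Q of *cut* beads, initially empty. Cut beads will always be placed in the cover. The following invariants hold throughout.

**(I1)** Σ_{v∈V_j} z_v = 0 for every color j.

**(I2)** z_u = −z_v whenever u and v are neighbors and neither is cut.

A bead v is *floating* if it is uncut and |z_v| < 1. A *block* is a maximal substring of floating beads. By (I2), the values in a block alternate between some number and its negative, and any bead adjacent to a block is cut. We use two operations.

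A *cut* adds a bead to Q and leaves its value unchanged.

For a block W, let σ_W be the vector that alternates between +1 and −1 along W and vanishes elsewhere. Its *color vector* g_W has entries g_W(j) = Σ_{v∈V_j} σ_W(v). Suppose some blocks have linearly dependent color vectors, say Σ λ_W g_W = 0 with λ ≠ 0. A *shift* adds γ Σ λ_W σ_W to z, where γ > 0 is as large as the constraints |z_v| ≤ 1 allow. All beads of at least one block then stop floating. In particular, a shift is possible in any family of blocks that outnumber the colors occurring in them.

Both operations preserve (I1) and (I2), and there are at most m shifts. We may take λ to be an integer vector of polynomial bit length. Each shift multiplies a common denominator of z by one of the numbers |λ_W|, so z also has polynomial bit length.

We begin by making the blocks short. Divide each string into consecutive groups of L beads and a remainder of fewer than L beads. Any h groups contain at least h colors. By Hall's theorem we can select one bead from each group so that the selected beads have distinct colors. Cut these beads. From now on, every block has at most 2L − 2 beads.

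### 3.2. A pass

A *pass* receives a family of blocks containing μ beads in all. These beads are initially *active*. A bead becomes inactive when it stops floating or when its block is *deferred*. A deferred block is not touched again during the pass.

Let n_j be the current number of active beads of color j. The *weight* of an active block W is

w(W) = Σ_{v∈W} 1/n_{color(v)}.

Each color keeps a record N_j, initially ∞. Put R = ⌈22 ln L⌉. As long as active beads remain, apply the first applicable rule below.

1. If 0 < n_j ≤ N_j/2 for some j, then color j *fires*. Let P be its set of active beads, and set N_j := |P|. Make R *draws*, each of which selects a bead of P and cuts it. Repetitions are allowed.
2. If some active block has weight at least 1, defer it.
3. Perform a shift among the active blocks.

The choice of beads in rule 1 is specified in the proof of Lemma 3.1.

The weights of the active blocks add up to the number of colors that have an active bead. When rule 3 is reached, every weight is below 1. The active blocks then outnumber their colors, so the shift exists. Every rule deactivates at least one bead, so the pass ends. The only beads of its input that still float are those of the deferred blocks.

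Call two deferred blocks adjacent if they have a color in common. A *cluster* is a connected component of the resulting graph. Distinct clusters have disjoint sets of colors.

**Lemma 3.1** *A pass cuts at most R(1 + log L) beads of each color. Its draws can be chosen deterministically, in time polynomial in m, so that every cluster has at most 2L log μ beads, and so that no block is deferred if μ < L⁹.*

**Proof:** After a firing, N_j lies between 1 and L, and each later firing at least halves it. This proves the first claim.

A *candidate* is a nonempty substring of an input block. Every block that can arise during the pass is a candidate. There are at most 2Lμ ≤ L²μ candidates, and each bead lies in at most L² of them. A candidate has fewer than 2L colors, each with at most L beads. It therefore shares a color with at most 2L⁴ ≤ L⁵ candidates.

Let k be the least positive integer with μ < L^{k+8}. Let 𝒰 consist of all sets of k pairwise disjoint candidates that are connected under the relation of sharing a color. Each such set is the vertex set of a walk with 2k − 2 steps, obtained by traversing a spanning tree. Hence

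|𝒰| ≤ L²μ · L^{5(2k−2)} = μL^{10k−8} < L^{11k}.  (2)

If k = 1, the number of walks is at most μL². If k > 1, then L^k ≤ μ, and the number is at most μ^{11}. So 𝒰 can be listed in polynomial time.

Give every bead a *charge*, initially 0. Each draw from a set P adds 1/|P| to the charge of every bead of P. For U ∈ 𝒰, let ch(U) be the total charge of its beads, and call U *intact* if none of its beads is cut. Define

Ψ = Σ_{U∈𝒰 intact} exp(ch(U)).

Initially Ψ = |𝒰|, and only draws affect it. Consider a draw from P, and an intact U containing a fraction ρ of the beads of P. The draw multiplies the term of U by e^ρ. If the bead is selected uniformly from P, then U stays intact with probability 1 − ρ. Since (1 − ρ)e^ρ ≤ 1, some selection does not increase Ψ.

We select a bead that minimizes the new value of Ψ. There are at most Rμ draws, and the two ends of (2) are integers that differ by at least 1. Evaluating Ψ to within 1/(4Rμ) is thus enough to ensure that

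Ψ < L^{11k} throughout the pass.  (3)

A bead's charge is at most 2R, so this evaluation takes polynomial time.

Now consider the moment at which a block W is deferred. Rule 1 does not apply, so n_j > N_j/2 for every color j occurring in W. A bead of W of color j was active when j last fired, and it then received charge R/N_j > R/(2n_j). The total charge of W therefore exceeds

R·w(W)/2 ≥ 11 ln L.

Moreover, no bead of W is cut at any time during the pass.

If some cluster had k or more blocks, it would contain a connected set of exactly k blocks. This set would be an intact member of 𝒰 contributing more than L^{11k} to Ψ, contrary to (3). So every cluster has at most k − 1 blocks. We have k − 1 ≤ log μ, and k = 1 when μ < L⁹. The lemma follows because each block has fewer than 2L beads. ∎

### 3.3. Algorithm

1. Make the blocks short, as in Section 3.1.
2. Run a pass on the family of all blocks.
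3. Run a separate pass on each cluster left by step 2.
4. Run a separate pass on each cluster left by step 3.
5. Choose ε ∈ {−1, +1} uniformly at random, and put ξ_v = (1 + εz_v)/2 for every bead v. Place in K all cut beads and all beads with ξ_v = 1.
6. For each cluster left by step 4, let Γ be its set of beads. Call a subset of Γ *admissible* if it contains at least one of any two neighbors in Γ, and at most ⌈ξ(Γ ∩ V_j)⌉ + 1 beads of each color j. By linear programming, find a distribution on admissible subsets that includes each v ∈ Γ with probability at least ξ_v. Add a sample from it to K.

### 3.4. Analysis

**Lemma 3.2** *There is an absolute constant κ such that the algorithm runs in polynomial time and returns a fair cover K that always satisfies*

|K ∩ V_j| ≤ |V_j|/2 + κ log² L for all j.

*Given nonnegative weights on the beads, a cover that obeys these bounds and has at least half of the total weight can be found in deterministic polynomial time.*

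**Proof:** We first check that the distribution in step 6 exists. Apply Theorem 2.4 to the graph that has the blocks of the cluster on side A, the colors on side B, and the beads of Γ as edges, with values ξ_v. Each bead is a run of value ξ_v. By (I2), two neighbors in Γ form a run of value 1. Thus (Q1) and (Q2) give the required distribution.

Next we bound the size of the linear program. By Lemma 3.1, the clusters left by step 2 have at most 2L log m beads. Those left by step 3 have at most

m′ = 2L log(2L log m)

beads. If any cluster survives step 4, then L⁹ ≤ m′, again by Lemma 3.1. This reads L⁸ ≤ 2 + 2 log L + 2 log log m. Since L ≥ 2, it implies L⁸ ≤ 4 log log m. Hence m′ = O((log log m)²), and the program has at most 2^{m′} = O(m) variables.

To see that K is a cover, take two neighbors. If one of them is cut, it lies in K. Otherwise their values are opposite. Either these values are ±1, and step 5 takes one of the beads, or both beads lie in one block, and step 6 takes at least one. Given ε, each bead v lies in K with probability at least ξ_v. Since z does not depend on ε, we have E[ξ_v] = 1/2, so K is fair.

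Clusters have disjoint sets of colors, so a color takes part in at most one pass in each of steps 2, 3 and 4. Consequently

|Q ∩ V_j| ≤ 1 + 3R(1 + log L).

For the same reason, color j occurs in at most one cluster in step 6. By (I1), ξ(V_j) = |V_j|/2. Therefore

|K ∩ V_j| ≤ ξ(V_j) + |Q ∩ V_j| + 2 ≤ |V_j|/2 + 3 + 3R(1 + log L),

which is of the stated form.

For the last claim, try both values of ε, take the heaviest admissible subset of each cluster, and keep the heavier of the two covers. Its weight is at least the expected weight of the fair cover K. ∎

**Theorem 3.3** *For every instance, a rounding that satisfies (Q1) and (Q2) with Δ = O(log²(d+2)) can be sampled in polynomial time.*

*Moreover, given weights ω_I ≥ 0 on the runs, one can find in deterministic polynomial time a vector X ∈ {0,1}^E that obeys the same degree bounds, hits every run with x(I) ≥ 1, and satisfies*

Σ_I ω_I · 1[X(I) ≥ 1] ≥ Σ_I ω_I · min{1, x(I)}.

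**Proof:** Let s = ⌈log |E|⌉ and a^(s) = ⌈2^s x⌉. Run the scheme of Section 2.1 with the covers of Lemma 3.2. Lemma 2.2 gives (Q1).

For (Q2), put β = 4 + log(d+1). We show that, for a sufficiently large absolute constant C,

a^(i)(δ(j)) ≤ 2^i(d_j + 1) + C(i + β)² for all i and j.  (4)

This holds for i = s because |E| ≤ 2^s. Suppose it holds for some i ≥ 1, and let u = i + β ≥ 5. Both 2^i(d+1) and u² are at most 2^u. So the halving of a^(i) has L ≤ (C+1)2^u, and hence log L ≤ u log(2C+2). By Lemmas 2.1 and 3.2,

a^(i−1)(δ(j)) ≤ 2^{i−1}(d_j + 1) + (C/2 + κ log²(2C+2)) u².

For large C, the last term is at most 0.64·Cu² ≤ C(u−1)². This proves (4), and the case i = 0 gives (Q2).

For the deterministic version, consider the halving of a = a^(i). Give each bead v the total weight ω_I of those runs I whose last bead is v and for which a(I) is odd and less than 2^i. Use a cover that has at least half of the total bead weight. Summing (1) over the runs gives

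Σ_I ω_I min{2^{i−1}, a′(I)} ≥ ½ Σ_I ω_I min{2^i, a(I)}.

Thus Σ_I ω_I Φ_i(I), with Φ_i as in Lemma 2.2, does not decrease as i goes from s to 0. Inequality (1) also shows that a run with Φ_s(I) = 1 keeps the value 1 throughout. ∎

## 4. Broadcast Scheduling

There are n unit-size pages and T slots, and the server has c channels. Each channel broadcasts one page per slot. All requests are known in advance. A request r asks for page p_r at time t_r < T. It is served in the first slot S_r > t_r in which p_r is broadcast, and we set S_r = T + 1 if there is no such slot.

Each request has a hard deadline D_r, with t_r < D_r ≤ T + 1, and a nonnegative nondecreasing cost function f_r on {t_r + 1, …, D_r}. We require S_r ≤ D_r and wish to minimize Σ_r f_r(S_r). A request with D_r = T + 1 may go unserved at the price f_r(T+1). This model includes weighted response time and weighted throughput. Running times are polynomial in T and the size of the input.

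### 4.1. LP formulation and rounding

Let x_{p,t} be the amount of page p broadcast in slot t, and let u_{r,t} be the fraction of request r served at time t, for t_r < t ≤ D_r.

Minimize Σ_r Σ_t f_r(t) u_{r,t} subject to

- Σ_t u_{r,t} = 1 for every r;
- u_{r,t} ≤ x_{p_r,t} for every r and every t ≤ T for which u_{r,t} is defined;
- Σ_p x_{p,t} ≤ c for every t;
- u ≥ 0 and 0 ≤ x ≤ 1.

Every feasible c-channel schedule gives a solution of the same cost. We solve this LP and round x on the complete bipartite graph of pages and slots, with the edges of each page ordered by time.

**Lemma 4.1** *Under any rounding that satisfies (Q1), every request r meets its deadline with probability one, and E[f_r(S_r)] ≤ Σ_t f_r(t) u_{r,t}.*

**Proof:** For t_r < t ≤ min{D_r, T}, let I_{r,t} be the run of page p_r over slots t_r + 1, …, t. Then

Pr[S_r ≤ t] ≥ min{1, x(I_{r,t})} ≥ Σ_{t′≤t} u_{r,t′}.  (5)

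If D_r ≤ T, taking t = D_r shows that the deadline is met. If D_r = T + 1, there is nothing to show. When S_r ≤ D_r, we have

f_r(S_r) = f_r(t_r + 1) + Σ_{t_r<t<D_r} (f_r(t+1) − f_r(t)) · 1[S_r > t].  (6)

The differences in (6) are nonnegative. Taking expectations and using (5) gives the bound. ∎

**Theorem 4.2** *Suppose the LP is feasible for c channels.*

*(i) A randomized polynomial-time algorithm finds a schedule on c + O(log²(c+1)) channels that meets all deadlines, and in which each request has expected cost at most its LP cost.*

*(ii) A deterministic polynomial-time algorithm finds a schedule on c + O(log²(c+1)) channels that meets all deadlines and has total cost at most the LP optimum.*

*(iii) A random schedule with the guarantees of (i) exists on c + 1 channels.*

**Proof:** Parts (i) and (iii) combine Lemma 4.1 with Theorems 3.3 and 2.4. For (ii), add f_r(t+1) − f_r(t) to the weight of the run I_{r,t}, for every r and every t_r < t < D_r. Apply the deterministic part of Theorem 3.3. The claim follows from (6) and the second inequality of (5). ∎

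For example, let c* be the least number of channels on which all deadlines can be met. Computing c* is NP-hard, since minimizing the maximum response time on one channel is NP-hard [10]. Let c be the least integer for which the LP is feasible. Then c* ∈ {c, c+1} by (iii), and (ii) constructs a schedule on c* + O(log²(c*+1)) channels.

### 4.2. A bound in terms of the number of pages

In a broadcast instance, all pages order the slots in the same way. This permits a simpler algorithm, close in spirit to [6], whose bound is better when n is not much larger than c.

**Theorem 4.3** *For a broadcast instance with n pages, a rounding that satisfies (Q1) and (Q2) with Δ = 5 + 8 log_{3/2} n can be sampled in polynomial time.*

**Proof:** We construct a halving of excess k = 2 + 4 log_{3/2} n. Starting the scheme as in Theorem 3.3 then gives a^(i)(δ(t)) ≤ 2^i(d_t + 1) + 2k by induction, and the theorem follows.

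Instead of cutting beads, we *sever* strings. Severing at (p, t) adds one unit to a′ on the edge (p, t). In return, it separates the beads of page p in slots up to t from those in later slots. Invariant (I2) is now required only of neighbors that have not been separated, and blocks end at separations. Shifts are as before. The *span* of a block is the number of slots from its first bead to its last, inclusive.

First sever at every (p, t) with t ≡ p (mod n). This costs one unit per slot and makes all spans at most n.

Suppose all spans are at most ℓ, where ℓ ≥ 2. Put ℓ′ = ⌊2ℓ/3⌋ and g = 2ℓ′ − ℓ + 1, so that g ≥ (ℓ−1)/3 > 0. Shift until the color vectors of the blocks are linearly independent. Then any interval of h slots contains at most h whole blocks.

Consider a block with first slot f and span greater than ℓ′. Severing it at any of the g slots

f + ℓ − ℓ′ − 1, …, f + ℓ′ − 1

leaves two pieces of span at most ℓ′. Assign the block fractionally to these slots, with value 1/g each. The blocks assigned to a given slot begin within g consecutive slots. They therefore lie in an interval of g + ℓ − 1 ≤ 4g slots, and the given slot has fractional load at most 4. By the integrality of bipartite flows, we can sever all these blocks at a cost of at most four units per slot.

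After at most log_{3/2} n such rounds, every block is a single bead. Shift once more until the color vectors are independent, which leaves at most one floating bead per slot. Choose a random sign ε, and let K consist of the floating beads and the beads with εz_v = 1. By (I1), |K ∩ V_t| ≤ |V_t|/2 + 1. Let a′ be ⌊a/2⌋ + 1_K plus the units paid for severing. Its excess is at most k.

It remains to check that a′ is a halving. Pair the beads of a run as in Lemma 2.1. Each pair either meets K or was separated by a unit paid inside the run, and distinct pairs use distinct units. An unpaired last bead lies in K with probability at least 1/2. ∎
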